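# Global Convergence and Catastrophic Forgetting of Continual Learning in Leaky ReLU Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine when a leaky ReLU two-layer neural network can learn a sequence of jointly linearly separable tasks without catastrophic forgetting. Both layers are trained by gradient flow, with an $\ell_2$ penalty towards the parameters of the previous task. We show that the answer is decided at initialization, and by a single neuron. Call a neuron an anchor if the magnitude of its output weight exceeds the distance from its signed input weight to the ray spanned by the separator. If an anchor exists, then for every task order the network errs on only $\tilde O(\gamma^{-2}\mu^{-2})$ arriving tasks, where $\gamma$ is the leak and $\mu$ is the margin, and forgetting obeys a corresponding bound. For almost every initialization without an anchor, there is a task sequence on which the network eventually forgets the previous task in every round. The criterion is therefore exact at every width. In the weak regularization limit, we further prove that the resulting nonconvex sequential margin iteration has finite length. To our knowledge, these are the first guarantees for arbitrary separable task sequences in a nonlinear network with all layers trained outside the kernel regime.

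## 1 Introduction

In continual learning, a model is trained on one task after another without access to earlier data. The main obstacle is catastrophic forgetting, in which fitting a new task destroys what was learned before (McCloskey and Cohen, 1989). A standard remedy is to penalize the distance to the previous parameters (Kirkpatrick et al., 2017).

For linear classifiers, this remedy is well understood. Evron et al. (2023) showed that, as the penalty weakens, training becomes a sequence of projections onto convex margin sets. Convexity then yields convergence and forgetting bounds on jointly separable tasks. Schliserman et al. (2026) extended the projection description to homogeneous networks. There the margin sets are not convex, and they showed that forgetting can be catastrophic with only two tasks and four parameters. This leaves a basic question open: *when does continual learning in a nonlinear network succeed globally, starting from its initialization?*

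In this work, we answer the question for leaky ReLU two-layer networks on jointly linearly separable tasks. Let $v$ be a unit separator, and let $(a_j,w_j)$ be the initial output and input weights of neuron $j$. Up to a null set of initializations, the network avoids persistent forgetting on all task sequences separated by $v$ if and only if
$$
|a_j|>\operatorname{dist}\big(\operatorname{sign}(a_j)w_j,\ \mathbb R_+v\big)\quad\text{for at least one } j. \tag{1}
$$

The positive result allows any width, any task order and infinitely many distinct tasks. It concerns the points actually reached by gradient flow, so no global minimization oracle is needed. Shrinking the initialization costs only logarithmic factors, so the result covers the feature learning regime.

The criterion also separates common initializations. A balanced random initialization of width $m$ satisfies (1) with probability $1-2^{-m}$. The Gaussian fan-in initialization satisfies it with probability at most $8/\sqrt m$ in every dimension $p\ge4$.

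## 2 Related Work

**Theory of continual learning.** Evron et al. (2022, 2023) analyzed continual linear regression and classification through projections. Jung et al. (2025) proved convergence of sequential gradient descent for linear classifiers and examined two-layer networks experimentally. Nonlinear networks have been studied in the kernel regime (Doan et al., 2021) and under specific data models (Lee et al., 2021). The closest work is Schliserman et al. (2026), whose counterexample shows that homogeneity alone cannot give global convergence.

**Training dynamics of two-layer networks.** Our upper bound compares progress along a separator with growth of the norm, as in the perceptron argument of Novikoff (1962). Brutzkus et al. (2018) applied that argument to leaky ReLU networks with a fixed second layer. When both layers are trained, an output weight can change sign and undo the progress.

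Unregularized gradient flow conserves $a_j^2-\|w_j\|^2$ (Du et al., 2018), which preserves signs when $|a_j|\ge\|w_j\|$ (Wojtowytsch, 2020; Boursier and Flammarion, 2024). The penalty breaks this conservation law. We show that an invariant cone survives, and we identify the exact set of initializations that it protects.

Our converse keeps each training run inside one activation pattern. Fixed patterns were used to reduce network training to a linear problem by Soudry et al. (2018) and Hashimoto (2025).

Table 1 summarizes the closest results.

**Table 1: Guarantees for continual classification**

| Work | Model | Global behavior |
|---|---|---|
| Evron et al. (2023) | Linear | Convergence under weak regularization |
| Jung et al. (2025) | Linear | Convergence of sequential gradient descent |
| Schliserman et al. (2026) | Homogeneous | Convergence can fail |
| This work | Two-layer leaky ReLU | Exact criterion and forgetting bounds |

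## 3 Preliminaries

We study the network
$$
f(x;\theta)=\sum_{j=1}^m a_j\phi(\langle w_j,x\rangle),\qquad \theta=(a_j,w_j)_{j\le m},
$$
where $w_j\in\mathbb R^p$ and $\phi(z)=\max\{z,\gamma z\}$. We take $\gamma\in(0,1)$ unless stated otherwise. Norms are Euclidean, and $z_\pm=\max\{\pm z,0\}$.

A *task* is a finite nonempty multiset of examples $(x,y)$ with $\|x\|\le1$ and $y\in\{\pm1\}$. The tasks $S_1,S_2,\dots$ may repeat and may be chosen adaptively. We assume joint separability:

**(S)** There are a unit vector $v$ and $\mu>0$ such that $y\langle x,v\rangle\ge\mu$ for every example of every task.

We write $\kappa=\gamma\mu$ and $N_k=\sum_{t\le k}|S_t|$.

The loss $\ell(q)$ is the exponential loss $e^{-q}$, the logistic loss $\log(1+e^{-q})$, or the squared hinge loss $\frac12(1-q)_+^2$. In each case, $\psi=-\ell'$ is nonincreasing, locally Lipschitz and smooth near zero, and
$$
0\le\psi(q)\le e^{-q},\qquad \psi(0)\ge\tfrac12 .
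$$

Fix $\lambda\in(0,\frac12]$. In round $t$, we run the gradient flow $\dot\theta\in-\partial F_t(\theta)$ from $\theta^{(t-1)}$, where
$$
F_t(\theta)=\mathcal L_t(\theta)+\frac\lambda2\|\theta-\theta^{(t-1)}\|^2,\qquad \mathcal L_t(\theta)=\sum_{(x,y)\in S_t}\ell(yf(x;\theta)), \tag{2}
$$
and $\partial$ is the Clarke subdifferential. We let $\theta^{(t)}$ be any accumulation point of the flow with $0\in\partial F_t(\theta^{(t)})$.

Such a point exists. Along the flow of a locally Lipschitz function definable in an o-minimal structure, such as $F_t$, the function decreases at rate $\|\dot\theta\|^2$ almost everywhere (Davis et al., 2020). Hence the trajectory is bounded and $\dot\theta\to0$ along a sequence of times, and $\partial F_t$ has a closed graph. Our results hold for every choice of trajectories.

We say that $\theta$ *errs* on a task if $yf(x;\theta)\le0$ for at least one of its examples. We count errors in two ways:

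- $\mathrm{Mis}(k)$ is the number of $t\le k$ such that $\theta^{(t-1)}$ errs on the arriving task $S_t$.
- $\mathrm{Fgt}_T(k)$ is the number of $t\le k$ such that $\theta^{(t)}$ errs on one of the last $T$ tasks, including $S_t$.

If $T$ tasks are presented cyclically, then $\mathrm{Fgt}_T$ counts the rounds in which any example seen so far is misclassified.

## 4 Global Convergence from an Anchored Initialization

At initialization, let $s_j=\operatorname{sign}(a_j)$, with $\operatorname{sign}(0)=1$, and put
$$
r_j=s_j\langle w_j,v\rangle,\qquad D_j=a_j^2-\|w_j\|^2+(r_j)_+^2 .
$$
Neuron $j$ is an *anchor* if $D_j>0$. This is the inequality in (1).

**Assumption 4.1 (Anchor).** *At least one neuron is an anchor.*

We measure the strength of the anchors by
$$
\omega^2=\sum_{j:\,D_j>0}\Big(\sqrt{D_j+(r_j)_-^2}-(r_j)_-\Big)^2 .
$$
For example, $\omega$ is close to $1$ if $a_j=\pm1/\sqrt m$ and the first layer is small.

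For the exponential and logistic losses, set $H_k=\log(e+N_k/\lambda)$ and $M=\log(e+1/\lambda)$. For the squared hinge loss, set $H_k=1$ and $M=\frac12$. Finally, let $A=\|\theta^{(0)}\|^2+2$ and
$$
\Gamma_k=2\log\frac{4(A+4H_k/\kappa)}{\omega^2},\qquad
U_k=\frac{\Gamma_k}{\kappa}\max\Big\{3,\ \frac{A+4H_k\Gamma_k/\kappa}{M}\Big\}.
$$

**Theorem 4.2 (Forgetting Bound).** *Under (S) and Assumption 4.1, for all $k,T\ge1$,*
$$
\mathrm{Mis}(k)\le U_k,\qquad \mathrm{Fgt}_T(k)\le T\,U_k .
$$
*If $\lambda\le\kappa/2$, then $\theta^{(t)}$ never errs on $S_t$.*

*For the squared hinge loss, $U_k$ does not depend on $k$, and the iterates converge to a point $\theta^\infty$ satisfying*
$$
\liminf_{t\to\infty}\ \min_{(x,y)\in S_t}yf(x;\theta^\infty)\ge1 .
$$
*Thus $\theta^\infty$ has zero loss on every task that recurs infinitely often, and it errs on $S_t$ for only finitely many $t$.*

The width and the dimension enter only through $\|\theta^{(0)}\|$ and $\log\omega$. For tasks of bounded size, $U_k=O(\log k\,(\log\log k)^2)$ as $k\to\infty$. If $\|\theta^{(0)}\|\le1$, then $U_k=O(\kappa^{-2}\Gamma_k^2H_k/M)$. The ratio $H_k/M$ is at most $2$ when $\lambda\le1/N_k$.

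The dependence of the mistake bound on $\mu$ is optimal up to logarithms, by the classical argument. Present $\lfloor\mu^{-2}\rfloor$ orthonormal vectors one at a time, and label each against the current prediction. These tasks satisfy (S), and the learner errs on all of them.

**Corollary 4.3 (Random Tasks).** *Suppose the tasks are i.i.d., have size at most $n$, and satisfy (S). Let $\mathrm{err}(\theta)$ be the probability that $\theta$ errs on a fresh task. Under Assumption 4.1,*
$$
\frac1k\sum_{t=0}^{k-1}\mathbb E\,\mathrm{err}(\theta^{(t)})\le\frac{U_k}{k},
$$
*where $U_k$ is evaluated at $N_k=nk$.*

Both results are proved in Appendix B.

## 5 Catastrophic Forgetting without an Anchor

We now show that Assumption 4.1 is necessary. Call an initialization *generic* if the projections of the $w_j$ onto $v^\perp$ are nonzero and pairwise nonparallel. For $p\ge3$, almost every initialization is generic.

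**Theorem 5.1 (Perpetual Forgetting).** *Fix $m\ge1$, $p\ge3$, a unit vector $v$, any of the three losses, and $\lambda\in(0,\frac12]$. Suppose the initialization is generic and $D_j<0$ for all $j$. Then there are tasks $S_1,\dots,S_n,S_+,S_-$ satisfying (S) with this $v$ and some $\mu>0$, with the following property. On the sequence*
$$
S_1,\dots,S_n,\ S_+,S_-,S_+,S_-,\dots,
$$
*after every round $t>n$ the network classifies the current task correctly and misclassifies every example of the other alternating task.*

Call an initialization *safe for $v$* if $\mathrm{Fgt}_2(k)/k\to0$ for every sequence of tasks of bounded size that satisfies (S) with this $v$.

**Corollary 5.2 (Exact Criterion).** *Let $p\ge3$ and fix $v$. For every width, almost every initialization is safe for $v$ if and only if it has an anchor.*

The criterion does not depend on the leak, the loss or the penalty strength. It is also invariant under rescaling the initialization.

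**Corollary 5.3 (Random Initialization).** *Let $p\ge3$ and fix $v$.*

*(i) Suppose $\langle w_j,v\rangle\ne0$ and $a_j=\pm\|w_j\|$, with independent fair signs. The initialization is safe with probability at least $1-2^{-m}$.*

*(ii) Suppose $a_j\sim\mathcal N(0,\sigma_a^2)$ and $w_j\sim\mathcal N(0,\sigma_w^2I_p)$ are independent. The initialization is safe with probability at most $m(1+\sigma_w^2/\sigma_a^2)^{-(p-1)/2}$. For the fan-in ratio $\sigma_w^2/\sigma_a^2=m/p$ and $p\ge4$, this is at most $8/\sqrt m$.*

Theorem 5.1 is a worst-case statement. The separator is fixed in advance, but the tasks depend on the initialization and their margin may be very small. The proofs are given in Appendix C.

## 6 The Weak Regularization Limit

We next consider the limit $\lambda\to0$ studied by Evron et al. (2023) and Schliserman et al. (2026). The relevant problem is the margin projection
$$
\text{Minimize}\quad\tfrac12\|\theta-\bar\theta^{(t-1)}\|^2\quad\text{s.t.}\quad yf(x;\theta)\ge1\ \text{ for all }(x,y)\in S_t. \tag{3}
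$$
We write $\theta^{(t)}_\lambda$ to display the dependence on the penalty. The tasks and the initialization are held fixed.

**Theorem 6.1 (Convergence of Sequential Margin Steps).** *Consider the exponential or logistic loss. Assume (S), that $|a_j|\ge\|w_j\|$ for all $j$ at initialization, and one of the following:*

*(i) $\gamma>0$ and Assumption 4.1 holds. Set $\Lambda_*=3\kappa^{-1}\log(2/\kappa)$.*

*(ii) $\gamma=0$, and $\mathcal L_t(\theta_\lambda^{(t)})=O(\lambda)$ as $\lambda\to0$ for each $t$. Set $\Lambda_*=2m/\mu^2$.*

*Every sequence $\lambda\to0$ has a subsequence along which $\theta_\lambda^{(t)}/\sqrt{\log(1/\lambda)}$ converges for all $t$. For any such limits $\bar\theta^{(t)}$, we have $\bar\theta^{(0)}=0$, each $\bar\theta^{(t)}$ with $t\ge1$ is a KKT point of (3), and*
$$
\|\bar\theta^{(t)}\|^2\le4\Lambda_*,\qquad \sum_{t\ge1}\|\bar\theta^{(t)}-\bar\theta^{(t-1)}\|\le2\Lambda_*^{3/2}.
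$$
*The limit of $\bar\theta^{(t)}$ has margin at least one on every example that recurs infinitely often. Moreover, for every $T\ge1$,*
$$
\sum_{t\ge1}\ \max_{(t-T)_+<t'\le t}\ \max_{(x,y)\in S_{t'}}\big(1-yf(x;\bar\theta^{(t)})\big)_+\le4(T-1)\Lambda_*^2 .
$$

Under (i), the bounds are independent of the width, the dimension, the task sizes and the initialization. Case (ii) covers ReLU networks, where dead neurons can prevent a task from being fitted at all. It shows that fitting each task when it is presented already implies joint convergence. The proof is given in Appendix D.

## 7 Proof Sketch

**Proof sketch of Theorem 4.2.** At the end of a round, the activation pattern assigns to each neuron a nonnegative combination $g_j$ of the signed examples. Stationarity reads
$$
a_j^{(t)}-a_j^{(t-1)}=\langle g_j,w_j^{(t)}\rangle,\qquad w_j^{(t)}-w_j^{(t-1)}=a_j^{(t)}g_j .
$$
Let $B_t$ be the sum of $\psi/\lambda$ over the task, and let $\Lambda_k=\sum_{t\le k}B_t$. For every pattern, $\langle g_j,v\rangle\ge\kappa B_t$.

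An anchor is confined to a shifted Lorentz cone, where these equations force it to grow exponentially in $\Lambda_k$. Homogeneity allows the squared norm of the whole network to grow only linearly in $\Lambda_k$, up to the factor $H_k$. Hence $\Lambda_k$ is small. Every error uses up a definite part of $\Lambda_k$, which gives the counts.

**Proof sketch of Theorem 5.1.** Neurons with different directions can be given different activation patterns. A task can therefore prescribe a separate $g_j$ for each neuron, provided the components along $v$ are equal and positive. Without an anchor, finitely many such tasks bring every $a_j$ and every $\langle w_j,v\rangle$ exactly to zero. From that state, two almost contradictory tasks are fitted by reversing the output layer in every round.

## 8 Discussion

We have characterized the initializations from which regularized continual learning succeeds in leaky ReLU two-layer networks on linearly separable tasks. Several questions remain.

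Our counterexamples are adapted to the initialization. It would be useful to know what happens without an anchor when the tasks are fixed before a random initialization is drawn.

Our quantitative bounds are cumulative, and we do not give a rate for the last iterate. Finally, the invariant cone relies on each neuron having one scalar output weight. Multiclass outputs, deeper networks and tasks with no common linear separator appear to need other invariants.

## Appendix A. Comparison with Existing Results

**Model.** Condition (S) is the joint separability assumption of Evron et al. (2023). Their analysis uses convexity of the margin sets and also gives last-iterate rates. We treat a nonconvex model and allow a fixed positive penalty. Brutzkus et al. (2018) obtain a width-independent bound for stochastic gradient descent with frozen output weights. Theorem 5.1 shows that, for the scheme (2) with trained output weights, a condition on the initialization cannot be avoided.

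**Training procedure.** The connection between weak regularization and (3) is due to Evron et al. (2023) and Schliserman et al. (2026). We verify its first-order form for gradient flow, and we do not claim that the KKT points reached are nearest points. The new content of Theorem 6.1 is global convergence and the accompanying bounds.

## Appendix B. Proof of Theorem 4.2

Fix a round with examples $(x_i,y_i)$, and write $q_i=y_if(x_i;\theta)$. A superscript $-$ denotes the value at the start of the round. By the Clarke sum and chain rules, at almost every time
$$
\dot a_j=\langle h_j,w_j\rangle-\lambda(a_j-a_j^-),\qquad \dot w_j=a_jh_j-\lambda(w_j-w_j^-), \tag{4}
$$
where
$$
h_j=\sum_i\psi(q_i)\zeta_{ij}y_ix_i,\qquad \zeta_{ij}\in\partial\phi(\langle w_j,x_i\rangle)\subset[\gamma,1].
$$
Here we used $\phi(z)=\zeta z$ for $\zeta\in\partial\phi(z)$. The vectors $h_j$ are bounded along the trajectory, and $\langle h_j,v\rangle\ge0$.

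At the end of the round, put $\beta_i=\psi(q_i)/\lambda$, $B_t=\sum_i\beta_i$ and $\Lambda_k=\sum_{t\le k}B_t$. Criticality gives
$$
a_j-a_j^-=\langle g_j,w_j\rangle,\qquad w_j-w_j^-=a_jg_j,\qquad g_j=\sum_i\beta_i\zeta_{ij}y_ix_i. \tag{5}
$$
By (S),
$$
\|g_j\|\le B_t,\qquad \langle g_j,v\rangle\ge\kappa B_t,\qquad \langle g_j,v\rangle\ge\mu\|g_j\|. \tag{6}
$$

**Lemma B.1.** *Equations (5) imply*
$$
\|\theta^{(t)}\|^2-\|\theta^{(t-1)}\|^2\le4\sum_i\beta_iq_i,\qquad \|\theta^{(t)}-\theta^{(t-1)}\|\le B_t\|\theta^{(t)}\|.
$$
*If both iterates have norm at most $R$, then $|f(x;\theta^{(t)})-f(x;\theta^{(t-1)})|\le R^2B_t$ for all $\|x\|\le1$.*

*Proof.* By (5),
$$
\|\theta\|^2-\|\theta^-\|^2\le2\langle\theta,\theta-\theta^-\rangle=4\sum_ja_j\langle g_j,w_j\rangle=4\sum_i\beta_iq_i .
$$
The second inequality follows from (5) and $\|g_j\|\le B_t$. Finally, $\|\nabla_\theta f(x;\theta)\|\le\|\theta\|$ wherever the gradient exists. Hence $f(x;\cdot)$ is $R$-Lipschitz on the ball of radius $R$. ∎

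**Lemma B.2 (Invariant Cone).** *Let $\gamma\in[0,1)$. Fix a neuron $j$, a sign $s$ and $\sigma\ge0$, and put $b=sa_j$ and $u=sw_j-\sigma v$. If $b\ge\|u\|$ at initialization, then $b\ge\|u\|$ after every round.*

*Proof.* Suppose $b^-\ge\|u^-\|$, and write $h=h_j$. By (4),
$$
\dot b=\langle h,u\rangle+\sigma\langle h,v\rangle-\lambda(b-b^-),\qquad \dot u=bh-\lambda(u-u^-).
$$
Let $d=\|u\|-b$. At almost every time with $u\ne0$, writing $\hat u=u/\|u\|$,
$$
\dot d=-(\langle h,\hat u\rangle+\lambda)d-\sigma\langle h,v\rangle+\lambda(\langle\hat u,u^-\rangle-b^-)\le-(\langle h,\hat u\rangle+\lambda)d .
$$
At almost every time with $u=0$, the derivative of $\|u\|$ vanishes, and $\dot d\le\lambda b=-\lambda d$. Thus $\dot d\le C|d|$ almost everywhere for a constant $C$. Grönwall's inequality gives $d\le0$ throughout the round, and hence at its accumulation points. Induction over rounds completes the proof. ∎

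**Lemma B.3 (Growth of Anchors).** *Under Assumption 4.1, $\kappa B_t<1$ for all $t$, and*
$$
\omega^2e^{\kappa\Lambda_k}\le4\|\theta^{(k)}\|^2 .
$$

*Proof.* Let $j$ be an anchor. Use the notation of Lemma B.2 with $s=s_j$ and $\sigma=(r_j)_+$. Put $D=b^2-\|u\|^2$ and $z=\langle u,v\rangle$. Initially $b>0$, $D=D_j>0$ and $z=-(r_j)_-$. Hence $b\ge\|u\|$ after every round.

With $g=g_j$, equations (5) become
$$
b^-+\sigma\langle g,v\rangle=b-\langle g,u\rangle,\qquad u^-=u-bg .
$$
Since $b^-\ge0$ and $\sigma\langle g,v\rangle\ge0$,
$$
D^-\le(b-\langle g,u\rangle)^2-\|u-bg\|^2=D+\langle g,u\rangle^2-b^2\|g\|^2\le(1-\|g\|^2)D .
$$
We know that $D\ge0$. Therefore $D^->0$ implies $\|g\|<1$ and $D\ge D^-$. By induction, $D\ge D_j$ after every round, and (6) gives $\kappa B_t<1$.

Let $\rho=\sqrt{D_j+z^2}$ at the end of round $t$. Then $\rho\le b$, so
$$
z-z^-=b\langle g,v\rangle\ge\kappa B_t\rho .
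$$
Consider $P=z+\sqrt{D_j+z^2}$, which lies in $(0,2b]$. For $\xi\le z$ we have $\sqrt{D_j+\xi^2}\le\rho+z-\xi$. Hence
$$
\log\frac{P}{P^-}=\int_{z^-}^{z}\frac{d\xi}{\sqrt{D_j+\xi^2}}\ge\log\Big(1+\frac{z-z^-}{\rho}\Big)\ge\log(1+\kappa B_t)\ge\frac{\kappa B_t}2 .
$$
It follows that $(P^{(0)})^2e^{\kappa\Lambda_k}\le4(a_j^{(k)})^2$. Summing over anchors proves the claim. ∎

*Proof of Theorem 4.2.* Fix $k$. For the exponential and logistic losses,
$$
\beta_i(q_i-H_k)_+\le\lambda^{-1}e^{-q_i}(q_i-H_k)_+\le\frac{e^{-H_k}}{e\lambda}\le\frac1{eN_k}.
$$
For the squared hinge loss, the left side is zero. Summing Lemma B.1 over rounds gives
$$
\|\theta^{(t)}\|^2\le A+4H_k\Lambda_k\qquad(0\le t\le k). \tag{7}
$$
By Lemma B.3 and the inequality $\xi\le e^{\xi/2}$,
$$
\omega^2e^{\kappa\Lambda_k}\le4(A+4H_k\Lambda_k)\le4(A+4H_k/\kappa)\,e^{\kappa\Lambda_k/2}.
$$
Thus $\Lambda_k\le\Gamma_k/\kappa$. By (7), all iterates up to round $k$ have squared norm at most $R^2:=A+4H_k\Gamma_k/\kappa$.

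Let $K=\max\{3,R^2/M\}$. For each of the three losses, $\lambda\le\frac12$ implies $\psi(M)/\lambda\ge\frac13$. So for each $t$, either $B_t\ge\frac13$ or $\theta^{(t)}$ has margin at least $M$ on all of $S_t$.

Suppose $\theta^{(t-1)}$ errs on $S_t$, where $t\le k$. Then either $B_t\ge\frac13$ or, by Lemma B.1, $R^2B_t\ge M$. In both cases $B_t\ge1/K$. Hence $\mathrm{Mis}(k)\le K\Lambda_k\le U_k$.

Suppose next that $\theta^{(t)}$ errs on $S_{t'}$, where $t-T<t'\le t\le k$. Then either $B_{t'}\ge\frac13$ or $R^2(B_{t'+1}+\dots+B_t)\ge M$. So the last $T$ values of $B$ sum to at least $1/K$. Each round belongs to at most $T$ such windows, and therefore $\mathrm{Fgt}_T(k)\le TK\Lambda_k\le TU_k$.

If $\lambda\le\kappa/2$, then $\psi(q_i)\le\lambda B_t<\frac12\le\psi(0)$ by Lemma B.3. Hence $q_i>0$ for every example of the current task.

For the squared hinge loss, $R$ and $\Gamma_k$ do not depend on $k$. Thus $\sum_tB_t<\infty$, and the iterates converge by Lemma B.1. The margin of $\theta^{(t)}$ on $S_t$ is at least $1-\lambda B_t$, which tends to $1$. Since $f(\cdot;\theta^{(t)})\to f(\cdot;\theta^\infty)$ uniformly on the unit ball, the last claim follows. ∎

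*Proof of Corollary 4.3.* The task $S_t$ is independent of $\theta^{(t-1)}$, so $\sum_{t<k}\mathbb E\,\mathrm{err}(\theta^{(t)})=\mathbb E\,\mathrm{Mis}(k)$. The bound $U_k$ is nondecreasing in $N_k$. ∎

## Appendix C. Proof of Theorem 5.1

Let $n_j$ be the unit vector along the projection of $w_j^{(0)}$ onto $v^\perp$. Define the half-planes
$$
\mathcal H_j=\{\rho n_j+zv:\ \rho>0,\ z\in\mathbb R\}.
$$
Call a pair $(\xi,y)$ *admissible* if $y\langle\xi,v\rangle>0$. Call a task admissible if all its examples are. Any finite collection of admissible tasks satisfies (S) for some $\mu>0$.

### C.1 Prescribing one round

**Lemma C.1.** *Let $K_j\subset\mathcal H_j$ be compact, and let $g_j=\eta_jn_j+\delta v$ with $\eta_j\in\mathbb R$ and a common $\delta>0$. There are finitely many admissible pairs $(\xi_i,y_i)$ such that, on a neighborhood of each $K_j$ in $\mathbb R^p$, no $\langle w,\xi_i\rangle$ vanishes and*
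$$
\sum_iy_i\phi(\langle w,\xi_i\rangle)=\langle g_j,w\rangle .
$$

*Proof.* If $\langle\xi,v\rangle>0$, then both $(\xi,+1)$ and $(-\xi,-1)$ are admissible. Their contributions to the sum are, respectively,
$$
\frac{1+\gamma}2\langle w,\xi\rangle\pm\frac{1-\gamma}2|\langle w,\xi\rangle|. \tag{8}
$$

The $n_j$ are pairwise nonparallel. So for each $j$ there is $e_j\in v^\perp$ with $\langle e_j,n_j\rangle=0$ and $\langle e_j,n_l\rangle\ne0$ for all $l\ne j$. Choose $d_j,d_j'>0$ with $(1-\gamma)(d_j-d_j')=\eta_j$, and let $o_j=Le_j+\varepsilon v$ with $L,\varepsilon>0$. Include the four pairs
$$
(o_j\pm d_jn_j,\ +1),\qquad(-(o_j\pm d_j'n_j),\ -1).
$$
By (8), they contribute $2(1+\gamma)\langle w,o_j\rangle$ plus
$$
(1-\gamma)\Big[\max\{|\langle w,o_j\rangle|,\ d_j|\langle w,n_j\rangle|\}-\max\{|\langle w,o_j\rangle|,\ d_j'|\langle w,n_j\rangle|\}\Big]. \tag{9}
$$
Take $L$ large and $\varepsilon$ small. On $K_j$, the second entry is then strictly larger in both maxima, so (9) equals $\eta_j\langle w,n_j\rangle$ near $K_j$. On $K_l$ with $l\ne j$, the first entry is strictly larger in both, so (9) vanishes near $K_l$. The strict inequalities also show that none of the four inner products vanishes.

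It remains to add the linear function $\langle w,c\rangle$, where $c=\delta v-2(1+\gamma)\sum_jo_j$. For small $\varepsilon$, we have $\langle c,v\rangle>0$. Choose $e\in v^\perp$ with $\langle e,n_j\rangle\ne0$ for all $j$. For each of the two vectors
$$
\xi=\frac{c}{2(1+\gamma)}\pm L'e,
$$
include both $(\xi,+1)$ and $(-\xi,-1)$. By (8), these pairs contribute $\langle w,c\rangle$ in total. For large $L'$, their inner products vanish on no $K_j$. ∎

**Lemma C.2.** *Let $\theta^-$ and $\theta^+$ have $w_j^\pm\in\mathcal H_j$ and $\|\theta^+-\theta^-\|<\min_j\langle w_j^+,n_j\rangle$. Suppose that*
$$
a_j^+-a_j^-=\langle g_j,w_j^+\rangle,\qquad w_j^+-w_j^-=a_j^+g_j,
$$
*where the $g_j$ are as in Lemma C.1 and $\|g_j\|<1$. Then there is an admissible task on which every round started at $\theta^-$ ends at $\theta^+$.*

*Proof.* The quadratic function
$$
F^*(\theta)=\tfrac12\|\theta-\theta^-\|^2-\sum_ja_j\langle g_j,w_j\rangle
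$$
is strongly convex with modulus $\alpha=1-\max_j\|g_j\|$, and its minimizer is $\theta^+$. Its gradient flow from $\theta^-$ stays in the compact convex set
$$
\mathcal K=\{\theta:\ \|\theta-\theta^+\|\le\|\theta^--\theta^+\|,\ \ w_j\in\operatorname{span}(n_j,v)\text{ for all }j\}.
$$
On $\mathcal K$, each $w_j$ ranges over a compact subset $K_j$ of $\mathcal H_j$. Apply Lemma C.1 and put $Q_i(\theta)=y_if(\xi_i;\theta)$. On a small closed $\varepsilon$-neighborhood $\mathcal K'$ of $\mathcal K$, the activation pattern is constant. There each $Q_i$ is a quadratic form, and $\sum_iQ_i=\sum_ja_j\langle g_j,w_j\rangle$.

For large $N$, the intermediate value theorem gives numbers $c_i>0$ with
$$
c_i\,\psi\big(c_iQ_i(\theta^+)/N\big)=\lambda,\qquad c_i\to\lambda/\psi(0)\ \text{ as }N\to\infty .
$$
Let the task consist of $N$ copies of each $(c_i\xi_i/N,\ y_i)$. These examples are admissible, and they lie in the unit ball for large $N$. On $\mathcal K'$, the objective $F$ in (2) satisfies
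$$
\lambda^{-1}\nabla F(\theta)=\theta-\theta^--\sum_i\frac{c_i\,\psi(c_iQ_i(\theta)/N)}{\lambda}\,\nabla Q_i(\theta).
$$
Hence $\nabla F(\theta^+)=0$ exactly. Since $\psi$ is smooth near zero, $\lambda^{-1}\nabla F\to\nabla F^*$ in $C^1(\mathcal K')$. For large $N$, the function $F$ is therefore strictly convex on $\mathcal K'$, and $\theta^+$ is its only critical point there.

Let $d$ be the distance between the flows of $F/\lambda$ and $F^*$ started at $\theta^-$. While the first flow is in $\mathcal K'$,
$$
\dot d\le-\alpha d+\sup_{\mathcal K'}\|\lambda^{-1}\nabla F-\nabla F^*\|.
$$
For large $N$, this keeps $d\le\varepsilon/2$ for all time. The flow of $F$ is a time change of the flow of $F/\lambda$, so it never leaves $\mathcal K'$. The round thus ends at $\theta^+$. ∎

### C.2 Erasing the output layer

**Lemma C.3.** *Under the assumptions of Theorem 5.1, finitely many admissible tasks lead to a state in which, for every $j$, $a_j=0$ and $w_j$ is a positive multiple of $n_j$.*

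*Proof.* Consider one neuron and omit its index. Write its initial state as $(a_0,\ \rho_0n_j+z_0v)$, and put $C=\rho_0^2+z_0^2-a_0^2$. Since $D_j<0$, we have $C>0$, and either $a_0^2<\rho_0^2$ or $a_0z_0<0$.

We first choose a smooth, compactly supported function $Z$ on $[0,\infty)$ with
$$
Z(0)=z_0,\qquad Z'(0)=a_0,\qquad Z^2-(Z')^2<C. \tag{10}
$$
Take $Z(\tau)=(z_0+a_0\tau)\chi(\tau)$, where $\chi$ is a smooth cutoff with values in $[0,1]$ that equals $1$ near zero.

- If $a_0^2<\rho_0^2$, then $z_0^2<C$. Let $\chi$ be supported on a short interval on which $(z_0+a_0\tau)^2<C$.
- If $a_0z_0<0$, let $\chi=1$ up to time $-z_0/a_0$. Until then, $Z^2-(Z')^2\le z_0^2-a_0^2<C$. Cut off shortly afterwards, while $(z_0+a_0\tau)^2<C$.

Choose $L$ so that the functions $Z$ of all neurons vanish on $[L-1,\infty)$. Let $\delta=L/n$ for a large integer $n$. Constants in $O(\cdot)$ below do not depend on $n$ or $t$. For $1\le t\le n$, set
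$$
z_t=Z(t\delta),\qquad a_t=(z_t-z_{t-1})/\delta .
$$
Then $a_t=Z'(t\delta)+O(\delta)$, $a_t-a_{t-1}=O(\delta)$, and $a_n=z_n=0$.

Define $\rho_t$ as the larger root of
$$
\rho_t(\rho_t-\rho_{t-1})=a_t(a_t-a_{t-1}-\delta z_t). \tag{11}
$$
Let $4c^2=\min\{C+(Z')^2-Z^2\}$ with $c>0$, which is possible by (10). We show by induction that $\rho_t$ is real and $\rho_t\ge c$. This holds for $t=0$. If it holds before time $t$, then the root is real for small $\delta$, because the right side of (11) is $O(\delta)$. Moreover, $\rho_t\ge\rho_{t-1}/2$, and hence $\rho_t-\rho_{t-1}=O(\delta)$.

Write $\Delta$ for the backward difference. Equation (11) says that $\rho_t\Delta\rho_t+z_t\Delta z_t-a_t\Delta a_t=0$. Therefore
$$
\Delta(\rho_t^2+z_t^2-a_t^2)=-(\Delta\rho_t)^2-(\Delta z_t)^2+(\Delta a_t)^2=O(\delta^2).
$$
Summing at most $L/\delta$ such terms gives
$$
\rho_t^2=C+a_t^2-z_t^2+O(\delta)\ge4c^2-O(\delta)\ge c^2,
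$$
which closes the induction.

Put $\eta_t=(a_t-a_{t-1}-\delta z_t)/\rho_t=O(\delta)$. Then
$$
\Delta a_t=\eta_t\rho_t+\delta z_t,\qquad\Delta\rho_t=a_t\eta_t,\qquad\Delta z_t=a_t\delta .
$$
These are the relations in Lemma C.2 for $w=\rho_tn_j+z_tv$ and $g_j=\eta_tn_j+\delta v$, with the same $\delta$ for all neurons. The steps and the vectors $g_j$ are $O(\delta)$, while $\rho_t\ge c$. For large $n$, Lemma C.2 therefore supplies a task for each of the $n$ steps. ∎

### C.3 Two tasks that are always forgotten

**Lemma C.4.** *From the state in Lemma C.3, there are admissible tasks $S_+$ and $S_-$ whose alternation has the behavior stated in Theorem 5.1.*

*Proof.* We first choose a unit vector $x_0\in v^\perp$. If $m=1$, take $x_0=n_1$. If $m\ge2$, the odd continuous function
$$
x\mapsto\sum_j\langle w_j,x\rangle\,|\langle w_j,x\rangle|
$$
has a zero on the unit circle of $\operatorname{span}(n_1,n_2)$. Take $x_0$ to be such a zero. In both cases, we can write $\langle w_j,x_0\rangle=\varrho c_j$ with $\varrho>0$ and $\sum_jc_j^2=1$. For $m\ge2$,
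$$
\sum_{c_j>0}c_j^2=\sum_{c_j<0}c_j^2=\tfrac12. \tag{12}
$$

For a small $\nu\in(0,\frac12]$ and $y=\pm1$, let
$$
x_y=\sqrt{1-\nu^2}\,x_0+y\nu v,\qquad c=\langle x_+,x_-\rangle=1-2\nu^2\ge\tfrac12 .
$$
If $m=1$, let $S_y=\{(x_y,y)\}$ and $k_1=k_2=1$. If $m\ge2$, let $S_y=\{(x_y,y),(-x_y,-y)\}$, $k_1=1+\gamma$ and $k_2=(1+\gamma)/2$. These tasks are admissible.

Let $\Pi$ be the projection onto $\operatorname{span}(x_0,v)$. The components of $w_j$ orthogonal to this plane do not move and do not affect the loss. We claim that at the start of each round on $S_y$, there is a pair $(a,w)$ with
$$
(a_j,\Pi w_j)=c_j(a,w),\qquad w\in\varrho x_0+\mathbb R_+x_++\mathbb R_+x_-,\qquad-\langle w,x_y\rangle<ya\le0. \tag{13}
$$
This holds initially, with $(a,w)=(0,\varrho x_0)$. The middle condition implies, for both labels,
$$
\langle w,x_y\rangle\ge\varrho/2,\qquad\langle w,x_{-y}\rangle\ge c\langle w,x_y\rangle. \tag{14}
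$$

Assume (13), and consider the round. By (4) and Grönwall's inequality, neurons with $c_j=0$ keep $(a_j,\Pi w_j)=0$. The other neurons follow a locally Lipschitz differential equation while their preactivations are nonzero.

At a state of the form $c_j(a,w)$, put $b=ya$ and $z=\langle w,x_y\rangle$, and suppose $z>0$. Every example of $S_y$ then has margin $k_2bz$, where we use (12) if $m\ge2$. Also, $h_j=y\chi x_y$ whenever $c_j\ne0$, where $\chi=k_1\psi(k_2bz)$. By uniqueness, the flow keeps this proportional form while $z>0$, and
$$
\frac{d}{d\tau}(z\pm b)=(\pm\chi-\lambda)(z\pm b)+\lambda(z^-\pm b^-).
$$
Here $z^-\pm b^->0$ by (13), and $\chi$ is bounded along the trajectory. So both $z+b$ and $z-b$ stay above a positive constant. The description is therefore valid throughout the round and at its end.

At the end of the round, with $\beta=\chi/\lambda\ge0$, equations (5) give $w=w^-+\beta bx_y$ and
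$$
b-b^-=\beta z,\qquad(1-\beta)(z+b)=z^-+b^-,\qquad(1+\beta)(z-b)=z^--b^-. \tag{15}
$$
The second equation gives $\beta<1$. Hence $\psi(k_2bz)<\lambda\le\psi(0)$, and so $b>0$. The current task is classified correctly, and the middle condition in (13) is preserved.

We next show that $b<cz$. Suppose instead that $b\ge cz$. Since $b^-\le0$, the first equation of (15) gives $\beta\ge c\ge\frac12$. The third equation and (14) give
$$
2\nu^2z=(1-c)z\ge z-b\ge z^-/2\ge\varrho/4 .
$$
On the other hand, $k_1\le2$ and $k_2bz\ge z^2/4$. Thus
$$
\beta\le\frac2\lambda e^{-z^2/4}\le\frac2\lambda\exp\Big(-\frac{\varrho^2}{256\nu^4}\Big).
$$
This is less than $\frac12$ once $\nu$ is small in terms of $\varrho$ and $\lambda$, a contradiction.

By (14), we now have $\langle w,x_{-y}\rangle\ge cz>b>0$. So (13) holds for the next label $-y$. Every example of $S_{-y}$ has margin $-k_2b\langle w,x_{-y}\rangle<0$. ∎

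*Proof of Theorem 5.1.* Apply Lemma C.3 and then Lemma C.4. Only finitely many distinct tasks are used, and all are admissible. ∎

*Proof of Corollary 5.2.* An initialization with an anchor is safe, because $U_k=o(k)$ for tasks of bounded size. Outside a null set, an initialization is generic and has $D_j\ne0$ for all $j$. If such an initialization has no anchor, Theorem 5.1 gives a sequence with $\mathrm{Fgt}_2(k)\ge k-n-1$. ∎

*Proof of Corollary 5.3.* In (i), $D_j=(r_j)_+^2$. So the neurons are anchors independently, each with probability $\frac12$.

In (ii), an anchor must have $|a_j|>\|w_j^\perp\|$, where $w_j^\perp$ is the projection onto $v^\perp$. By the Gaussian tail bound, this event has probability at most
$$
\mathbb E\exp\Big(-\frac{\|w_j^\perp\|^2}{2\sigma_a^2}\Big)=\Big(1+\frac{\sigma_w^2}{\sigma_a^2}\Big)^{-(p-1)/2}.
$$
A union bound and Corollary 5.2 give the first estimate. The quantity $(1+m/p)^{(p-1)/2}$ increases with $p$. For $p\ge4$, the estimate is therefore at most $m(1+m/4)^{-3/2}\le8/\sqrt m$. ∎

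## Appendix D. Proof of Theorem 6.1

**Passing to the limit.** For each fixed $t$, the quantity $B_t$ is bounded as $\lambda\to0$. Under (i), this is Lemma B.3. Under (ii), it follows from $\psi\le\ell$.

Inequality (7) does not use an anchor or positivity of $\gamma$. Since $H_k/\log(1/\lambda)\to1$, it shows that the normalized iterates are bounded for each $t$. A diagonal argument gives a convergent subsequence. Along any such subsequence, we may pass to a further one on which all $\beta_i$ and $\zeta_{ij}$ converge in every round.

Equations (5) are linear in the parameters, and $\partial\phi$ is invariant under positive scaling and has a closed graph. Hence (5) and (6) hold for the limits.

Write $\bar q_i=y_if(x_i;\bar\theta^{(t)})=\lim q_i/\log(1/\lambda)$. Since $\psi(q_i)=O(\lambda)$, we have $\bar q_i\ge1$. If $\bar q_i>1$, then $\beta_i\le e^{-q_i}/\lambda\to0$. Together with (5), these are the KKT conditions of (3).

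From now on, all quantities refer to the limit. Put $b_j=s_ja_j$, $u_j=s_jw_j$ and $z_j=\langle u_j,v\rangle$. Lemma B.2 with $\sigma=0$ gives $b_j\ge\|u_j\|$. By (5),
$$
z_j^{(t)}-z_j^{(t-1)}=b_j^{(t)}\langle g_j,v\rangle\ge0,\qquad z_j^{(0)}=0. \tag{16}
$$
Complementary slackness and Lemma B.1 give
$$
\|\bar\theta^{(t)}\|^2\le4\Lambda_t,\qquad\|z^{(t)}\|^2\le\tfrac12\|\bar\theta^{(t)}\|^2\le2\Lambda_t, \tag{17}
$$
where $z=(z_j)_{j\le m}$. We now show that $\Lambda_t\le\Lambda_*$.

**Case (i).** In the first round, (5) reads $u_j=b_jg_j$ and $b_j=b_j\|g_j\|^2$. So $\|g_j\|=1$ whenever $b_j>0$. Feasibility gives $1\le\sum_jb_j\|u_j\|\le\sum_jb_j^2$. By (6) and (16), it follows that $\kappa B_1\le1$ and $\|z^{(1)}\|\ge\mu$.

For $t\ge2$, we use (6), (16) and $b_j\ge z_j\ge0$ to obtain
$$
z_j^{(t-1)}\le(1-\kappa B_t)z_j^{(t)}\le e^{-\kappa B_t}z_j^{(t)} .
$$
Hence $\|z^{(t)}\|\ge\mu e^{\kappa\Lambda_t-1}$. By (17) and the inequality $\xi\le e^{\xi-1}$,
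$$
\mu^2e^{2(\kappa\Lambda_t-1)}\le2\Lambda_t\le2\kappa^{-1}e^{\kappa\Lambda_t-1}.
$$
Thus $e^{\kappa\Lambda_t}\le2e/(\kappa\mu^2)\le(2/\kappa)^3$, as required.

**Case (ii).** For an example $i$ of $S_t$, let $J_i=\{j:\langle w_j^{(t)},x_i\rangle>0\}$. Feasibility gives
$$
1\le\sum_{j\in J_i}b_j\|u_j\|\le\Big(\sum_{j\in J_i}b_j\Big)^2 .
$$
Since $\zeta_{ij}=1$ for $j\in J_i$, we have $\sum_j\zeta_{ij}b_j\ge1$. By (16),
$$
\sum_j\big(z_j^{(t)}-z_j^{(t-1)}\big)=\sum_i\beta_i\,y_i\langle x_i,v\rangle\sum_j\zeta_{ij}b_j\ge\mu B_t .
$$
Summing over rounds and using (17), we get $\mu\Lambda_t\le\sqrt m\,\|z^{(t)}\|\le\sqrt{2m\Lambda_t}$. Hence $\Lambda_t\le2m/\mu^2$.

**Conclusion.** The norm bound follows from (17). By Lemma B.1, round $t$ moves the parameters by at most $2\sqrt{\Lambda_*}\,B_t$. Summing gives the length bound, so the iterates converge. An example that recurs infinitely often has margin at least one along a subsequence, and hence in the limit.

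Again by Lemma B.1, round $t$ changes the output on the unit ball by at most $4\Lambda_*B_t$. An example of $S_{t'}$ therefore has margin at least $1-4\Lambda_*(B_{t'+1}+\dots+B_t)$ after round $t\ge t'$. In the last sum of the theorem, each $B_t$ is counted at most $T-1$ times. That sum is thus at most $4(T-1)\Lambda_*^2$. ∎
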